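# Consistency of Position-Aware ListMLE: A One-Step Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Position-aware ListMLE (p-ListMLE) learns to rank by minimizing a Plackett-Luce loss whose stages are weighted by position. Lan, Zhu, Guo, Niu and Cheng showed that it is consistent with weighted pairwise disagreement loss (WPDL) on every rank-differentiable probability space. Their argument studies exact minimizers, treats reversed and tied scores by separate calculations, and refers to earlier work for the passage to consistency. This paper gives a shorter, self-contained proof. If a pair is misranked, we multiply its two Plackett-Luce weights by $1+t$ and $1-t$. The expected log-denominators do not increase, while the numerators gain an amount that does not depend on the scores. This single step yields consistency for all nonnegative pair weights, and no minimizer is needed.

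## 1 INTRODUCTION

Learning-to-rank algorithms usually minimize a surrogate loss, because the losses used for evaluation are discontinuous in the scores. Statistical consistency is the basic guarantee for this practice: a ranking function that is nearly optimal for the surrogate should be nearly optimal for the true loss.

For listwise methods, Xia et al. [9] introduced ListMLE and studied its consistency with permutation-level 0-1 loss. A top-$k$ analysis followed in [8]. For pairwise methods, Duchi et al. [2] showed that many common surrogates are inconsistent with WPDL. Lan et al. [4] then recovered consistency by assuming a rank-differentiable probability space (RDPS). Calauzènes et al. [1] proved calibration and regret bounds for order-preserving surrogates with respect to DCG-like measures. Closest to this paper, Lan et al. [5] proposed p-ListMLE. Their main theorem states that it is consistent with WPDL under RDPS.

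The argument in [5] is the only earlier proof of that theorem known to us. It excludes a reversed pair at a minimizer by exchanging two scores and expanding the change in risk. It then excludes a tied pair by comparing two stationarity equations. A third step, from exact minimizers to consistency, is left to an analogy with [4].

We instead improve every misranked score vector by one explicit update. The contributions are the following.

(1) We treat reversed and tied pairs together, using only two elementary bounds on $\log(1+z)$. No stationarity equation or compactness argument is involved.

(2) We derive the full $\epsilon_1$–$\epsilon_2$ statement of consistency from this update, without invoking any earlier consistency result.

(3) As a by-product, we obtain a square-root bound on the excess risk.

Several ingredients are borrowed. Pairing a label with its dual comes from [4, 5]. Bounding a Plackett-Luce log-denominator by its tangent line is the device behind Hunter's MM algorithms [3]. Integrating a pointwise gap to obtain consistency is standard [7, 10]. What we add is the two-score update, and the observation that RDPS controls its effect on every denominator.

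Section 2 fixes the setting, and Section 3 explains the choice of method. Section 4 contains the proof and a discussion, and Section 5 concludes.

## 2 BACKGROUNDS

### 2.1 Listwise Learning to Rank

An instance $\mathbf{x}\in X$ consists of $n\ge2$ objects. Its label is a permutation $\mathbf{y}$ of $1,\dots,n$, where $y_l$ is the position of object $l$. The pair $(\mathbf{x},\mathbf{y})$ is drawn from a fixed distribution.

A ranking function is a measurable map $f:X\to\mathbb{R}^n$, and $\mathcal{F}$ is the set of all such maps. Thus the scores can be varied freely, as in the proof in [5]. For a loss $L(s,\mathbf{y})$ on score vectors $s\in\mathbb{R}^n$, the conditional and expected risks are

$$R(s|\mathbf{x})=\sum_{\mathbf{y}}P(\mathbf{y}|\mathbf{x})L(s,\mathbf{y}),\qquad R(f)=\mathbb{E}\,R(f(\mathbf{x})|\mathbf{x}).$$

We write $R^*=\inf_{h\in\mathcal{F}}R(h)$. Each risk carries the subscript of its loss.

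### 2.2 p-ListMLE

Let $\alpha(1)>\dots>\alpha(n)\ge0$ be the position weights. Rescaling a loss does not affect consistency, so we normalize $\alpha(1)=1$. The Plackett-Luce denominator at stage $k$ is

$$Z_k(s,\mathbf{y})=\sum_{l:\,y_l\ge k}e^{s_l}.$$

The p-ListMLE loss is the sum of the nonnegative terms $\alpha(k)\bigl(\log Z_k-s_{\mathbf{y}^{-1}(k)}\bigr)$. Separating denominators from numerators, we have

$$L_p(s,\mathbf{y})=\sum_{k=1}^n\alpha(k)\log Z_k(s,\mathbf{y})-\sum_{l=1}^n\alpha(y_l)s_l. \tag{1}$$

### 2.3 Consistency

The true loss is WPDL,

$$L_0(s,\mathbf{y})=\sum_{i,j:\,y_i<y_j}D(y_i,y_j)\,I_{\{s_i\le s_j\}}. \tag{2}$$

In [5], the weight $D$ is a difference of position factors, expressed through the ratings $r_l=n-y_l$. We allow arbitrary weights $D(a,b)\ge0$ for $a<b$, which includes that choice. Note that $0\le L_0\le M$, where $M=\sum_{a<b}D(a,b)$.

**Definition 1.** *The loss $L_p$ is consistent with $L_0$ if for every $\epsilon_1>0$ there is an $\epsilon_2>0$ such that all $f\in\mathcal{F}$ with $R_p(f)\le R_p^*+\epsilon_2$ satisfy $R_0(f)\le R_0^*+\epsilon_1$.*

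## 3 MOTIVATIONS

Two observations explain why we neither study minimizers nor exchange scores.

First, a minimizer need not exist. Suppose that the label is always $\mathbf{y}^*$, which is the simplest example of the RDPS defined below. The loss (1) is positive for every $s$, but it tends to zero along $s_l=-\lambda y_l^*$ as $\lambda\to\infty$. A statement about exact minimizers says nothing in this case.

Second, the gain from exchanging two scores tends to zero as they approach each other. The exchange therefore cannot handle ties, and it does not by itself keep misranked vectors away from the infimum.

Both difficulties disappear if each misranked vector can be improved by an amount that depends only on the label distribution. We now give such an improvement.

## 4 STATISTICAL CONSISTENCY OF p-ListMLE

### 4.1 A Rank-Differentiable Probability Space

We state the assumption of [4, 5] in terms of positions. Given two objects $i$ and $j$, the *dual* $\mathbf{y}'$ of $\mathbf{y}$ is obtained by exchanging $y_i$ and $y_j$.

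**Definition 2.** *At $\mathbf{x}$, the space is rank-differentiable with $(i,j)$, written $i\succ j$, if $P(\mathbf{y}|\mathbf{x})\ge P(\mathbf{y}'|\mathbf{x})$ whenever $y_i<y_j$, and at least one of these inequalities is strict.*

Without strictness, this relation is called swap dominance in social choice [6].

**Definition 3.** *The space is rank-differentiable if for each $\mathbf{x}$ there is a permutation $\mathbf{y}^*$ such that $i\succ j$ exactly when $y_i^*<y_j^*$.*

The reference ratings of [5] are $r_l^*=n-y_l^*$. We say that $s$ *misranks* $(i,j)$ if $i\succ j$ and $s_i\le s_j$. The *gap* of the pair is

$$
\begin{aligned}
\Delta_{ij}&=\mathbb{E}[\alpha(y_i)-\alpha(y_j)\mid\mathbf{x}]\\
&=\sum_{\mathbf{y}:\,y_i<y_j}\bigl[P(\mathbf{y}|\mathbf{x})-P(\mathbf{y}'|\mathbf{x})\bigr]\bigl[\alpha(y_i)-\alpha(y_j)\bigr].
\end{aligned}\tag{3}
$$

The first line gives $\Delta_{ij}\le1$, and the second gives $\Delta_{ij}>0$ whenever $i\succ j$.

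### 4.2 Consistency with WPDL

The following is Theorem 1 of [5], for general pair weights.

**Theorem 1.** *On any rank-differentiable probability space, the p-ListMLE loss (1) is consistent with the WPDL (2).*

Its proof rests on the following improvement step.

**Theorem 2.** *Fix $\mathbf{x}$, and suppose that $s$ misranks $(i,j)$. Put $t=\Delta_{ij}/4$, and define*

$$\tilde s_i=s_i+\log(1+t),\qquad \tilde s_j=s_j+\log(1-t),\qquad \tilde s_l=s_l\quad(l\ne i,j).$$

*Then $R_p(\tilde s|\mathbf{x})\le R_p(s|\mathbf{x})-\Delta_{ij}^2/8$.*

*Proof.* Write $u_l=e^{s_l}$, so that $u_i\le u_j$. Fix a stage $k$. The update multiplies $Z_k$ by $1+t\,d(\mathbf{y})$, where

$$d(\mathbf{y})=\frac{u_iI_{\{y_i\ge k\}}-u_jI_{\{y_j\ge k\}}}{Z_k(s,\mathbf{y})}.$$

Since $\log(1+z)\le z$, it increases $\log Z_k$ by at most $t\,d(\mathbf{y})$.

When the two indicators agree, $d(\mathbf{y})\le0$. The other permutations form dual pairs $\mathbf{y},\mathbf{y}'$ with $y_i<k\le y_j$. In such a pair, the objects other than $i$ and $j$ contribute the same amount $C\ge0$ to both denominators. The contribution of the pair to $\mathbb{E}[d\mid\mathbf{x}]$ is therefore

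$$P(\mathbf{y}'|\mathbf{x})\frac{u_i}{C+u_i}-P(\mathbf{y}|\mathbf{x})\frac{u_j}{C+u_j}\le0,$$

because $P(\mathbf{y}'|\mathbf{x})\le P(\mathbf{y}|\mathbf{x})$ and $u_i\le u_j$. Hence the first sum in (1) does not increase in conditional expectation.

Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, and $0\le\alpha\le1$, the second sum in (1) increases in conditional expectation by

$$\mathbb{E}\bigl[\alpha(y_i)\log(1+t)+\alpha(y_j)\log(1-t)\mid\mathbf{x}\bigr]\ge t\Delta_{ij}-2t^2=\Delta_{ij}^2/8.\qquad\square$$

*Proof of Theorem 1.* Let $R_p(f)\le R_p^*+\epsilon_2$. These risks are finite, since $0\le R_p^*\le R_p(0)<\infty$. Let $B$ be the set of $\mathbf{x}$ at which $f(\mathbf{x})$ misranks some pair, and put $\gamma(\mathbf{x})=\min_{i\succ j}\Delta_{ij}>0$.

At each $\mathbf{x}\in B$, apply Theorem 2 to the lexicographically first misranked pair, and leave $f$ unchanged elsewhere. The resulting function $\tilde f$ is measurable, so

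$$\mathbb{E}[\gamma^2I_B]\le8\bigl(R_p(f)-R_p(\tilde f)\bigr)\le8\epsilon_2. \tag{4}$$

For the true loss, put $c_{ij}=\sum_{\mathbf{y}:\,y_i<y_j}P(\mathbf{y}|\mathbf{x})D(y_i,y_j)$. Since $\succ$ is a total order,

$$R_0(s|\mathbf{x})=\sum_{i\succ j}\bigl(c_{ij}I_{\{s_i\le s_j\}}+c_{ji}I_{\{s_j\le s_i\}}\bigr). \tag{5}$$

Pairing each $\mathbf{y}$ with its dual shows that $c_{ij}\ge c_{ji}\ge0$ for $i\succ j$. Each summand in (5) is thus at least $c_{ji}$, with equality when $s_i>s_j$. So $f(\mathbf{x})$ minimizes $R_0(\cdot|\mathbf{x})$ for every $\mathbf{x}\notin B$. Together with (4), this gives, for any $\eta>0$,

$$R_0(f)-R_0^*\le M\,P(B)\le M\,P(\gamma<\eta)+\frac{8M\epsilon_2}{\eta^2}.$$

As $\gamma>0$, we can choose $\eta$ so that the first term is at most $\epsilon_1/2$. We then choose $\epsilon_2$ so that the second is at most $\epsilon_1/2$. Neither choice depends on $f$. $\square$

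### 4.3 Discussion

Theorem 2 immediately implies that any minimizer of $R_p(\cdot|\mathbf{x})$ has $s_i>s_j$ whenever $i\succ j$. This is Theorem 2 of [5], and it requires no assumption on the other pairs.

In Definition 3, the reference ratings come from a permutation, like the ratings $r_l=n-y_l$ of [5]. Theorem 1 would be false if tied reference ratings were admitted. Take $n=2$, $D(1,2)>0$ and two equally likely labels, so that neither pair is rank-differentiable. Equal scores minimize the surrogate risk and have true risk $D(1,2)$, whereas distinct scores have true risk $D(1,2)/2$.

Finally, [5] relates WPDL with difference weights to a form of NDCG, for ranking functions without ties. In that setting the same update gives a rate, with a constant that does not depend on the distribution.

**Theorem 3.** *Let the space be rank-differentiable, and let $D(a,b)=\alpha(a)-\alpha(b)$. If $f\in\mathcal{F}$ assigns distinct scores to the objects of each instance, then*

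$$R_0(f)-R_0^*\le\binom n2\sqrt{8\bigl(R_p(f)-R_p^*\bigr)}.$$

*Proof.* We may assume that $R_p(f)<\infty$. Let $\delta(\mathbf{x})$ be the largest gap of a pair misranked by $f(\mathbf{x})$, or zero if there is none. Applying Theorem 2 to the first misranked pair with this gap gives $\mathbb{E}[\delta^2]\le8(R_p(f)-R_p^*)$, as in (4).

For these weights, (3) gives $c_{ij}-c_{ji}=\Delta_{ij}$. In the absence of ties, (5) therefore exceeds its minimum by the sum of the gaps of the misranked pairs. This sum is at most $\binom n2\delta$. Taking expectations and using $\mathbb{E}[\delta]\le\sqrt{\mathbb{E}[\delta^2]}$ completes the proof. $\square$

## 5 CONCLUSION

We have proved the consistency of p-ListMLE with WPDL by one multiplicative update of a misranked pair. Under RDPS, the update does not increase any expected log-denominator, and its gain in the numerators is independent of the scores. Reversed pairs, tied pairs and unattained infima are thus covered by the same estimate. One question left for future work is the best dependence on $n$ in Theorem 3.
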